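# Schur Complement Criteria for the Global Pseudo-*P*-Convexity of a Quadratic Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic form in two blocks of variables is known to be pseudo-*P*-convex on the open convex product sets contained in its maximal domain. We ask whether it is pseudo-*P*-convex on whole components of the interior of that domain, which need be neither convex nor products. For any number of blocks, and assuming that the block principal submatrices are nonsingular, we show that this happens exactly when the Schur complements inherit the second order condition that defines the domain. For two blocks we make the criterion explicit. If neither of the two diagonal blocks is positive definite, the interior of the domain is either empty or splits into four cones of pseudo-*P*-convexity. It then contains at most four Kuhn-Tucker points of the form on any product of convex sets.

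## 1. INTRODUCTION

Write $\mathbf R^N=E_1\times\cdots\times E_p$ with $E_i=\mathbf R^{n_i}$. Let $u_i$ be the $i$th block of a vector $u$, and let $\nabla_i$ be the corresponding partial gradient. A differentiable function $f$ is *pseudo-P-convex* on a set $\mathcal C\subseteq\mathbf R^N$ if, for all $u,u'\in\mathcal C$,

$$
(u_i'-u_i)^T\nabla_i f(u)\ge0\quad(i=1,\dots,p)\qquad\text{implies}\qquad f(u')\ge f(u). \tag{1.1}
$$

For $p=1$ this is pseudoconvexity. The notion is due to Hackman and Passy [8]; see also [7]. It is usually stated for products of convex sets, but it is meaningful on any set. Its interest for optimization is that the premise of (1.1) holds for every feasible $u'$ when $u$ is a Kuhn-Tucker point of $f$ on a product of convex sets.

Now let $f(u)=\frac12u^TQu$ with $Q$ symmetric. For a set $S$ of block indices, let $Q_S$ be the corresponding principal submatrix. *We assume throughout that $Q_S$ is nonsingular for every nonempty $S$.* For $p=2$ this is the standing assumption of First, Hackman, and Passy [6]. They introduced the *maximal domain* $\mathcal D$, consisting of the points $u$ at which

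$$
d_i^T\nabla_if(u)=0\quad(i=1,\dots,p)\qquad\text{implies}\qquad d^TQd\ge0. \tag{1.2}
$$

They proved, for $p=2$, that $f$ is pseudo-*P*-convex on an open convex product set if and only if that set lies in $\mathcal D$.

For one block more is true. By a theorem of Ferland [4], if $f$ is not convex, the interior $\mathcal D^\circ$ of $\mathcal D$ is empty or consists of two convex cones, and $f$ is pseudoconvex on each of them. For two blocks, $\mathcal D$ is bounded by a quartic, and the components of $\mathcal D^\circ$ need not be convex. The argument of [6] works in the rectangle spanned by $u$ and $u'$, and it does not apply when this rectangle leaves $\mathcal D$. This raises the following question.

*Is $f$ pseudo-P-convex on each connected component of $\mathcal D^\circ$?*

If it is, we say that $f$ has the *component property*. By Lemma 2 below, this means that local pseudo-*P*-convexity of $f$ on a connected open set always implies global pseudo-*P*-convexity there. We know of no earlier treatment of the question for $p\ge2$.

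This paper gives a necessary and sufficient condition for every $p$. We define an open set $\mathcal D^*\subseteq\mathcal D^\circ$ by imposing the strict form of (1.2) on all Schur complements $Q/Q_S$. We prove that $f$ is always pseudo-*P*-convex on each component of $\mathcal D^*$, and that the component property holds if and only if $\mathcal D^*=\mathcal D^\circ$.

For two blocks the answer is perhaps unexpected: it is convexity in a block that causes failure. Suppose $f$ is not convex and $\mathcal D^\circ\ne\emptyset$. The component property always holds if $f$ is convex in neither block, and never holds if $f$ is convex in both. In the first case $\mathcal D^\circ$ has four or eight components, and these can be grouped into four cones of pseudo-*P*-convexity. This is a two-block counterpart of Ferland's theorem. Our results concern open sets; we do not treat boundary points of $\mathcal D$.

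Section 2 collects facts on inertia and describes $\mathcal D^\circ$. Section 3 proves the criteria for any number of blocks. Section 4 treats two blocks, and Section 5 contains examples.

## 2. MATHEMATICAL PRELIMINARIES

Matrix criteria for pseudoconvex quadratics were developed by Martos [12], Cottle and Ferland [2], Ferland [4], and Schaible [13]. The passage from a pointwise tangential condition to a global one also has an analogue in the theory of linearly convex domains in $\mathbf C^n$ [10], which we shall not use. Like [6], we rely on inertia formulas.

For a symmetric matrix $B$, put $B[z]=z^TBz$, and let $\nu(B)$ and $\delta(B)$ count the negative and zero eigenvalues. Suppose $B$ is nonsingular, $W$ is a subspace, and $W^\perp=\{z:w^TBz=0\text{ for all }w\in W\}$. Then the restrictions of the form satisfy

$$
\nu(B)=\nu(B|W)+\nu(B|W^\perp)+\delta(B|W^\perp) \tag{2.1}
$$

(Chabrillac and Crouzeix [1], Maddocks [11]). In particular, $B$ is positive definite on $W^\perp$ if and only if $\nu(B|W)=\nu(B)$.

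If $B$ is nonsingular and $\nu(B)=r\ge1$, a *frame* for $B$ is a matrix $L$ with $r$ columns such that $L^TBL$ is negative definite. The following fact is standard.

**LEMMA 1.** *The frames for $B$ fall into two open classes, called orientations. The determinant $\det(-L^TBL')$ is positive if the frames $L,L'$ have the same orientation, and negative otherwise. For $r=1$ the classes are opposite convex cones, called the nappes of $B$.*

*Proof.* By (2.1), no nonzero vector in the range of $L'$ is $B$-orthogonal to the range of $L$. So the determinant never vanishes. Choose coordinates with $B=(-I_r)\oplus I$. Shrinking the rows below the $r$th to zero preserves frames. Hence the sign is that of the product of the determinants of the two upper $r\times r$ blocks. For $r=1$ the classes are $\pm\{z:z_1>\|(z_2,z_3,\dots)\|\}$. ■

Let $\bar S$ be the complement of $S$ in $\{1,\dots,p\}$. Let $E_S$ be the space of vectors that vanish outside the blocks in $S$; we also regard each block $z_i$ as a vector of $\mathbf R^N$. Put $R=Q^{-1}$ and $\nu(Q_\emptyset)=0$. Block inversion and the additivity of inertia for Schur complements (Haynsworth [9]) give

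$$
R_{\bar S}=(Q/Q_S)^{-1},\qquad R/R_S=Q_{\bar S}^{-1},\qquad \nu(R_{\bar S})=\nu(Q)-\nu(Q_S). \tag{2.2}
$$

It is convenient to identify a point $u$ by its gradient $a=Qu$. Define

$$
\mathcal T(a)=\{d:a_i^Td_i=0\text{ for all }i\},\qquad M(a)=\big[a_i^TR_{ij}a_j\big]_{i,j=1}^p .
$$

The principal submatrices of $M(a)$ satisfy $\nu(M_S(a))\le\nu(R_S)$. Applying (2.1) to $Q$ and the span of $Ra_1,\dots,Ra_p$, we obtain

$$
\mathcal G:=\{a:Q\text{ is positive definite on }\mathcal T(a)\}=\{a:\nu(M(a))=\nu(Q)\}. \tag{2.3}
$$

The set $\mathcal G$ is open. It is also *invariant*, by which we mean stable under multiplication of each block by its own nonzero scalar.

**LEMMA 2.**

(a) *If $a\notin\mathcal G$, there are points $a'$ arbitrarily near $a$ such that $Q[d']<0$ for some $d'\in\mathcal T(a')$.*

(b) *$\mathcal D^\circ=R\mathcal G$, and this is the set of points having a neighborhood on which $f$ is pseudo-P-convex.*

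(c) *If $f$ is pseudo-P-convex on an open set, then the conclusion of (1.1) is strict there whenever $u'\ne u$.*

*Proof.* (a) Take $0\ne d\in\mathcal T(a)$ with $Q[d]\le0$, and let $S=\{i:d_i\ne0\}$. Since $Q_Sd_S\neq0$, the vector $d'=d-\varepsilon Q_Sd_S\in E_S$ has $Q[d']<0$ for small $\varepsilon>0$. For $i\in S$, replace $a_i$ by its Euclidean projection onto the hyperplane orthogonal to $d_i'$. The resulting $a'$ tends to $a$ as $\varepsilon\to0$.

(b) The equality follows from (a) and the openness of $\mathcal G$. An open set on which (1.1) holds lies in $\mathcal D$, as one sees by taking $u'=u+\varepsilon d$.

Conversely, let $a^0\in\mathcal G$. By the Finsler-Debreu lemma [3], there is $\kappa>0$ such that $Q[d]+\kappa\sum_i(a_i^Td_i)^2$ is positive definite for $a=a^0$, and hence for all nearby $a$. Let $u$ and $u+d$ be near $Ra^0$, put $a=Qu$, and suppose every $\gamma_i=a_i^Td_i$ is nonnegative. Since the $\gamma_i$ are small,

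$$
f(u+d)-f(u)\ge\sum_i\gamma_i\left(1-\tfrac12\kappa\gamma_i\right)\ge0 .
$$

(c) Suppose the premise of (1.1) holds and $f(u')=f(u)$. With $d=u'-u$ we have $f(u+sd)-f(u)=\frac12s(s-1)Q[d]$, which must be nonnegative for all $s$ near $1$. Hence $Q[d]=0$ and $d^TQu=0$. The premise now gives $d\in\mathcal T(Qu)$. Since $Qu\in\mathcal G$ by (b), $d=0$. ■

Let $\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_p$ be a product of convex sets. We call $u\in\mathcal C$ a *Kuhn-Tucker point* if the premise of (1.1) holds for all $u'\in\mathcal C$. By (c), an open set $\Omega$ on which $f$ is pseudo-*P*-convex contains at most one Kuhn-Tucker point, and such a point is the unique minimizer of $f$ on $\mathcal C\cap\Omega$. We do not require $\mathcal C\subseteq\Omega$.

## 3. MATRIX CRITERIA FOR THE COMPONENT PROPERTY

For a set $S$ of block indices, put

$$
Y_S(a)=\{k:(Qk)_S=0,\ a_i^Tk_i=0\text{ for }i\notin S\}.
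$$

Thus $Y_\emptyset(a)=\mathcal T(a)$. On $Y_S(a)$ we have $Q[k]=(Q/Q_S)[k_{\bar S}]$. So $Q$ is positive definite on $Y_S(a)$ exactly when $Q/Q_S$ passes the test (2.3) at the gradient $a_{\bar S}$. Define

$$
\begin{aligned}
\mathcal H&=\{a:Q\text{ is positive definite on }Y_S(a)\text{ for every }S\}\\
&=\{a:\nu(M_{\bar S}(a))=\nu(Q)-\nu(Q_S)\text{ for every }S\},
\end{aligned}
$$

and let $\mathcal D^*=R\mathcal H$. The set $\mathcal H$ is an open invariant subset of $\mathcal G$.

For $b\in\mathbf R^N$ and $S\ne\emptyset$, let $h^S(b)=Q_S^{-1}b_S\in E_S$. We call the pair $(a,b)$ *obstructed* if, for some nonempty $S$, the vector $h=h^S(b)$ satisfies

$$
Q[h]<0\qquad\text{and}\qquad a_i^Th_i>0\quad\text{for all }i\in S. \tag{3.1}
$$

The main step is to reduce every violation of (1.1) at a point of $\mathcal D^*$ to one of these finitely many conditions.

**LEMMA 3.** *Let $a\in\mathcal H$ and $b\in\mathbf R^N$. Suppose that for some $S$ there are $\alpha,\beta\ge0$ and $d\in\mathbf R^N$ with*

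$$
a_i^Td_i=0\ \ (i\notin S),\qquad \alpha a_S+(Qd)_S=\beta b_S,\qquad 2\alpha\,a^Td+Q[d]<0, \tag{3.2}
$$

$$
a_i^Td_i\ge0\ \ (i\in S). \tag{3.3}
$$

*Then $(a,b)$ is obstructed. In particular, $(a,b)$ is obstructed if (1.1) fails for $u=Ra$ and $u'=Rb$.*

*Proof.* Choose $S$ minimal among the sets for which a solution exists. It is nonempty because $a\in\mathcal G$. If a solution had $a_i^Td_i=0$ for some $i\in S$, it would also be a solution for $S\setminus\{i\}$. Hence (3.3) is strict for every solution. By continuity, we obtain the following principle.

(∗) If a continuous path of triples $(\alpha,\beta,d)$ with $\alpha,\beta\ge0$ satisfies (3.2) throughout and (3.3) initially, then it satisfies (3.3) strictly throughout.

Let $X=\{d:a_i^Td_i=0\text{ for }i\notin S\}$. Then $X=E_S\oplus Y_S(a)$, and the summands are $Q$-orthogonal. The form $Q$ is nondegenerate on the first summand and positive definite on the second. Hence there is $e\in X$ with

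$$
x^TQe=x^Ta\qquad\text{for all }x\in X.
$$

In particular, $(Qe)_S=a_S$ and $a^Te=Q[e]$.

Put $h=h^S(b)$. The first two conditions in (3.2) say precisely that

$$
d=\beta h-\alpha e+k,\qquad k\in Y_S(a).
$$

Since $2\alpha a^Td+Q[d]=Q[d+\alpha e]-\alpha^2Q[e]$, the third condition becomes

$$
\beta^2Q[h]+Q[k]-\alpha^2Q[e]<0. \tag{3.4}
$$

We now deform the given solution by varying $\alpha$, $\beta$, and $k$. First shrink $k$ to $0$. This preserves (3.4), because $Q[k]\ge0$.

Suppose next that $\alpha^2Q[e]>0$, and decrease $\beta$ to $0$. The left side of (3.4) is affine in $\beta^2$ and negative at both ends, so (∗) applies. We arrive at a solution with $d=-\alpha e$. But then $a^Td=-\alpha Q[e]<0$, whereas (3.2) and (3.3) give $a^Td\ge0$.

Therefore $\alpha^2Q[e]\le0$, and we may decrease $\alpha$ to $0$ without losing (3.4). We arrive at $d=\beta h$ with $\beta^2Q[h]<0$. By (∗), $h$ satisfies (3.1).

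For the last assertion, take $S=\{1,\dots,p\}$, $\alpha=\beta=1$, and $d=u'-u$. ■

**THEOREM 1.** *The form $f$ is pseudo-P-convex on every connected component of $\mathcal D^*$.*

*Proof.* Fix $b\in\mathcal H$, and let $\mathcal O$ be the set of $a\in\mathcal H$ for which $(a,b)$ is obstructed. It is clearly open.

It is also closed in $\mathcal H$. Let $a\in\mathcal H$ be a limit of points of $\mathcal O$. As there are finitely many index sets, some $h=h^S(b)$ satisfies $Q[h]<0$ and $a_i^Th_i\ge0$ for all $i\in S$. Then $(\alpha,\beta,d)=(0,1,h)$ solves (3.2) and (3.3), so $a\in\mathcal O$ by Lemma 3.

Finally, $b\notin\mathcal O$, because $b^Th^S(b)=Q[h^S(b)]$ for every $S$. Hence $\mathcal O$ misses the component of $\mathcal H$ containing $b$. By Lemma 3, (1.1) holds for $u=Ra$ and $u'=Rb$ whenever $a$ lies in that component. ■

The next theorem shows that $\mathcal H$ is the largest open invariant set for which Theorem 1 is true.

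**THEOREM 2.** *Let $\mathcal A$ be an open invariant set. If $f$ is pseudo-P-convex on every open convex subset of $R\mathcal A$, then $\mathcal A\subseteq\mathcal H$. Consequently, the following are equivalent:*

(i) *$f$ has the component property;*

(ii) *$f$ is pseudo-P-convex on every open convex subset of $\mathcal D$;*

(iii) *$\mathcal D^*=\mathcal D^\circ$; that is, $\nu(M(a))=\nu(Q)$ implies $\nu(M_{\bar S}(a))=\nu(Q)-\nu(Q_S)$ for every $S$.*

*Proof.* By Lemma 2(b), $\mathcal A\subseteq\mathcal G$. Suppose $a\in\mathcal A\setminus\mathcal H$. Then $Q$ is not positive definite on $Y_S(a)$ for some nonempty proper $S$.

The block principal submatrices of $Q/Q_S$ have the form $Q_{S'}/Q_S$, so they are nonsingular. We may therefore apply Lemma 2(a) to $Q/Q_S$. After a small change of $a_{\bar S}$ that keeps $a$ in $\mathcal A$, there is $k\in Y_S(a)$ with $Q[k]<0$. Change the signs of blocks $a_i$ with $i\in S$ so that all $a_i^Tk_i\ge0$. Then shorten $k$ so that the segment $[a,a+Qk]$ lies in $\mathcal A$.

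Let $a^\eta$ be obtained by multiplying $a_S$ by $\eta>0$. Since $(Qk)_S=0$, invariance shows that $[a^\eta,a^\eta+Qk]\subseteq\mathcal A$. The points $u=Ra^\eta$ and $u'=u+k$ satisfy the premise of (1.1), but for small $\eta$

$$
f(u')-f(u)=\eta\,a^Tk+\tfrac12Q[k]<0 .
$$

The segment $[u,u']$ has an open convex neighborhood in $R\mathcal A$, and we have a contradiction.

Taking $\mathcal A=\mathcal G$ shows that (ii) implies (iii). Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii). ■

Condition (iii) can often be decided from the inertias of the $Q_S$ alone. We write $|S|$ for the number of blocks in $S$.

**COROLLARY 1.**

(a) *If $\nu(Q_S)=\min\{|S|,\nu(Q)\}$ for every $S$, then $f$ has the component property.*

(b) *Suppose $\nu(Q)=p$ and $\mathcal D^\circ\ne\emptyset$. Then $f$ has the component property if and only if $\nu(Q_S)=|S|$ for every $S$.*

*Proof.* Let $a\in\mathcal G$. In case (a), interlacing gives

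$$
\nu(M_{\bar S}(a))\ge\max\{0,\nu(Q)-|S|\}=\nu(R_{\bar S}),
$$

and the reverse inequality always holds. In case (b), $M(a)$ is negative definite, so $\nu(M_{\bar S}(a))=p-|S|$. Now apply Theorem 2. ■

Lemma 3 can also compare points of different components. This yields a bound that does not depend on the dimensions $n_i$.

**COROLLARY 2.** *Suppose $\nu(Q_S)=|S|$ for every $S$. Then $\mathcal D^\circ$ is a union of at most $2^{3^p}$ disjoint open sets, on each of which $f$ is pseudo-P-convex. Hence it contains at most $2^{3^p}$ Kuhn-Tucker points of $f$ on any product of convex sets.*

*Proof.* We have $\mathcal G=\mathcal H$ by Corollary 1. Let $a\in\mathcal G$ and $\emptyset\ne A\subseteq S$. By (2.3) applied to $Q_S$, the matrix $[a_i^T(Q_S^{-1})_{ij}a_j]_{i,j\in S}$ is negative definite. By (2.2), $(Q_S^{-1})_A$ is nonsingular with exactly $|A|$ negative eigenvalues. Thus the vectors $a_i$, $i\in A$, form a frame for it. Label $a$ by the orientations of these frames, of which there are fewer than $3^p$. The labels are locally constant.

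If $a$ and $b$ have the same labels, Lemma 1 shows that all principal minors of $G^S=[-a_i^T(Q_S^{-1})_{ij}b_j]_{i,j\in S}$ are positive. For such a matrix and any $t\ne0$, some product $t_i(G^St)_i$ is positive (Fiedler and Pták [5]). Taking $t=(1,\dots,1)^T$ gives $a_i^Th_i^S(b)<0$ for some $i\in S$. So $(a,b)$ is not obstructed, and Lemma 3 applies. ■

## 4. DOMAINS OF PSEUDO-*P*-CONVEXITY FOR TWO BLOCKS

In this section $p=2$. Following [6], we denote the off-diagonal block of $Q$ by $Q_3$, and we put

$$
Q(\tau)=\begin{bmatrix}Q_1&\tau Q_3\\ \tau Q_3^T&Q_2\end{bmatrix},\qquad Q=Q(1),\qquad R=\begin{bmatrix}R_1&R_3\\R_3^T&R_2\end{bmatrix}.
$$

We begin with the case $\nu(Q)=2$, $\nu(Q_1)=\nu(Q_2)=1$. Here each of $R_1$, $R_2$, and $Q_1^{-1}$ has exactly one negative eigenvalue. The set

$$
\mathcal B=\{z\in E_1:R_1[z]<0,\ Q_1^{-1}[z]<0\}
$$

is symmetric about the origin. It is therefore a disjoint union of zero, two, or four open convex cones, each being the intersection of a nappe of $R_1$ with a nappe of $Q_1^{-1}$.

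**LEMMA 4.** *Let $\nu(Q)=2$ and $\nu(Q_1)=\nu(Q_2)=1$. The components of $\mathcal G$ are the sets*

$$
\{a\in\mathcal G:a_1\in\mathcal B_0,\ a_2\in\mathcal K\},
$$

*where $\mathcal B_0$ is a component of $\mathcal B$ and $\mathcal K$ is a nappe of $R_2$. Each of these sets is nonempty.*

*Proof.* The matrix $M(a)$ is negative definite if and only if $R_1[a_1]<0$ and $F[a_2]<0$, where

$$
F=R_2-\frac{R_3^Ta_1a_1^TR_3}{R_1[a_1]} .
$$

Assume $R_1[a_1]<0$. The two Schur complements in

$$
\begin{bmatrix}R_1[a_1]&a_1^TR_3\\R_3^Ta_1&R_2\end{bmatrix}
$$

are $F$ and $Q_1^{-1}[a_1]$. Comparing inertias, we see that $F$ has a negative eigenvalue if and only if $a_1\in\mathcal B$. In that case $F$ is nonsingular and $\nu(F)=1$.

Since $F-R_2$ is positive semidefinite, each nappe of $R_2$ contains exactly one nappe of $F$. Thus each of the stated sets is open and has nonempty convex fibers over the convex set $\mathcal B_0$, so it is connected. These sets partition $\mathcal G$. ■

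The condition $\nu(Q)\le2$ is shown in [6] to be necessary for pseudo-*P*-convexity on a solid convex product set. The exact condition for a nonempty domain involves the whole family $Q(\tau)$.

**THEOREM 3.** *The set $\mathcal D^\circ$ is nonempty if and only if $\nu(Q_1)\le1$, $\nu(Q_2)\le1$, and $Q(\tau)$ has at most two nonpositive eigenvalues for every $\tau\in[0,1]$.*

*Proof.* Let $a\in\mathcal G$. The space $\mathcal T(a)$ is a product of two subspaces, each of codimension at most one. Both $Q(1)$ and $Q(-1)$ are positive definite on it, and hence so is every $Q(\tau)$ with $\tau\in[0,1]$. This proves necessity.

Now assume the conditions. The case $\nu(Q)=0$ is trivial. If $\nu(Q)=1$, any $a$ with $R[a]<0$ lies in $\mathcal G$.

Let $\nu(Q)=2$, and suppose that one diagonal block, say $Q_1$, is positive definite. Then $\nu(R_1)\ge1$ and $\nu(R_2)=2$. Choose $a_1$ with $R_1[a_1]<0$. In a plane on which $R_2$ is negative definite, choose $a_2\ne0$ with $a_1^TR_3a_2=0$. Then $a\in\mathcal G$.

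There remains the case of Lemma 4, where we must show $\mathcal B\ne\emptyset$. We use Yuan's lemma [14]: if two quadratic forms are nowhere both negative, then some convex combination of them is positive semidefinite. If $\mathcal B=\emptyset$, it follows that $(1-\theta)Q_1^{-1}+\theta R_1$ is positive semidefinite for some $\theta$, and necessarily $0<\theta<1$. Put

$$
C=(1-\theta)^{-1}Q_1,\qquad C'=\theta^{-1}(Q/Q_2).
$$

The form $C\oplus C'$ has two negative eigenvalues and is positive semidefinite on $W=\{(C^{-1}z,-C'^{-1}z):z\in E_1\}$. Moreover, $W^\perp=\{(z,z):z\in E_1\}$. By (2.1), $C+C'$ has two nonpositive eigenvalues. But

$$
\theta(1-\theta)(C+C')=Q(\tau)/Q_2,\qquad \tau=\sqrt{1-\theta}.
$$

So $Q(\tau)$ has three nonpositive eigenvalues, a contradiction. ■

**THEOREM 4.** *Suppose $f$ is not convex and $\mathcal D^\circ\ne\emptyset$. Then $f$ has the component property if and only if one of the following holds:*

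(i) *neither $Q_1$ nor $Q_2$ is positive definite;*

(ii) *after interchanging the blocks if necessary, $Q_1$ is positive definite, $\nu(Q_2)=\nu(Q)=1$, and either $n_2=1$ or $Q_3=0$.*

*Proof.* By Theorem 3, $\nu(Q_1),\nu(Q_2)\le1$ and $\nu(Q)\in\{1,2\}$. Corollary 1 settles case (i) and all cases with $\nu(Q)=2$. So assume that $\nu(Q)=1$ and $Q_1$ is positive definite. Then $\nu(R_2)=1$, and Theorem 2(iii) requires that

$$
R_2[a_2]<0\qquad\text{for all }a\in\mathcal G. \tag{4.1}
$$

If $Q_2$ is also positive definite, then $\nu(R_1)=1$. Hence $\mathcal G$ contains a point $(a_1,0)$, and (4.1) fails.

If $\nu(Q_2)=1$, then $R_1$ is positive definite, and (4.1) is the only requirement. The minimum of $R[(z,a_2)]$ over $z\in E_1$ is $Q_2^{-1}[a_2]$. So the second blocks of points of $\mathcal G$ are exactly the vectors with $Q_2^{-1}[a_2]<0$. Furthermore,

$$
R_2=Q_2^{-1}+Z,\qquad Z=R_3^TR_1^{-1}R_3,
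$$

where $Z$ is positive semidefinite and vanishes if and only if $Q_3=0$. Thus (4.1) holds if $Q_3=0$. It also holds if $n_2=1$, for then $R_2$ is a negative number.

Conversely, suppose (4.1) holds and $n_2\ge2$. Every $z$ with $Q_2^{-1}[z]=0$ is a limit of vectors on which $Q_2^{-1}$ is negative. Hence $R_2[z]\le0$, and so $Zz=0$. Such vectors $z$ span $E_2$, because $Q_2^{-1}$ is indefinite. Therefore $Z=0$. ■

In case (i) a stronger statement holds, which links different components.

**THEOREM 5.** *Suppose that neither $Q_1$ nor $Q_2$ is positive definite and that $\mathcal D^\circ\ne\emptyset$. Then $\mathcal D^\circ$ has four or eight components. In both cases it is the disjoint union of four open cones, on each of which $f$ is pseudo-P-convex.*

*Proof.* First let $\nu(Q)=1$, so that $R_1$ and $R_2$ are positive definite. Let $\mathcal K$ be a nappe of $R$. Its projections on $E_1$ and $E_2$ are convex cones not containing $0$. Hence the four open connected sets

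$$
\{(sz_1,tz_2):z\in\mathcal K,\ \pm s>0,\ \pm t>0\}
$$

are disjoint. By (2.3) their union is $\mathcal G$, and Theorem 4 completes this case.

Now let $\nu(Q)=2$. By Lemma 4 there are four or eight components, and by Theorem 4 we need only consider eight. The four sign changes $a\mapsto(\pm a_1,\pm a_2)$ then permute the components in two orbits of four. By Lemma 4, the orbit of a point of $\mathcal G$ is determined by its first block. By symmetry, it is also determined by its second block.

Put $\langle v,w\rangle=-v^TRw$, and write $|v|=\langle v,v\rangle^{1/2}$ when this is defined. A point $a$ lies in $\mathcal G$ exactly when $a_1,a_2$ span a plane on which $\langle\cdot,\cdot\rangle$ is positive definite. Take $a,b\in\mathcal G$ in different orbits, and let $G_{ij}=\langle a_i,b_j\rangle$. Neither $(a_1,b_2)$ nor $(b_1,a_2)$ can lie in $\mathcal G$, since it would belong to both orbits. Therefore

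$$
|G_{12}|\ge|a_1|\,|b_2|>0,\qquad |G_{21}|\ge|a_2|\,|b_1|>0. \tag{4.2}
$$

The signs of $G_{12}$ and $G_{21}$ thus depend only on the components of $a$ and $b$. Each component has exactly one partner in the other orbit for which both signs are positive, and this relation is symmetric. The unions of partners will be our four cones. It remains to prove (1.1) for $u=Ra$ and $u'=Rb$ when $G_{12},G_{21}>0$.

We first show that

$$
G_{11}G_{22}<G_{12}G_{21}. \tag{4.3}
$$

Let $\hat a_1=(a_1,-R_2^{-1}R_3^Ta_1)$, and define $\hat b_1$ likewise. These vectors are $\langle\cdot,\cdot\rangle$-orthogonal to $E_2$, and $\langle\hat a_1,\hat b_1\rangle=-a_1^TQ_1^{-1}b_1$. The Gram determinant of $\hat a_1+s(a_1-\hat a_1)$ and $a_2$ is affine in $s^2$. It is positive at $s=1$, and also at $s=0$ because $a_1\in\mathcal B$. Hence $(a_1,a_2)$ and $(\hat a_1,a_2)$ are frames for $R$ with the same orientation, and similarly for $b$. By Lemma 1, $\det G$ has the sign of $\langle\hat a_1,\hat b_1\rangle G_{22}$.

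Since the orbits differ, $a_1$ and $b_1$ lie in the same nappe of exactly one of $R_1$ and $Q_1^{-1}$. So $G_{11}\langle\hat a_1,\hat b_1\rangle<0$, and therefore $G_{11}G_{22}\det G<0$. As $G_{12}G_{21}>0$, this gives (4.3).

The premise of (1.1) says that $(1,1)^T$ belongs to the polygon

$$
\Pi=\{t\in\mathbf R^2:t\ge0,\ (Gt)_i\le\langle a_i,a\rangle\text{ for }i=1,2\},
$$

and the conclusion says that $|b|\le|a|$. The polygon is bounded. Indeed, a nonzero $t\ge0$ with $Gt\le0$ would have both coordinates positive and would satisfy

$$
0<G_{12}t_2\le-G_{11}t_1,\qquad 0<G_{21}t_1\le-G_{22}t_2,
$$

contrary to (4.3). The convex function $|t_1b_1+t_2b_2|$ thus attains its maximum on $\Pi$ at a vertex $t$. Put $w=t_1b_1+t_2b_2$. It suffices to show $|w|\le|a|$.

Suppose $(Gt)_i=\langle a_i,a\rangle$ for both $i$. Then $w-a$ is orthogonal to $a_1$ and $a_2$, so $\langle w-a,w-a\rangle\le0$ by (2.1). Hence $|w|^2=|a|^2+\langle w-a,w-a\rangle\le|a|^2$.

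Otherwise one coordinate of $t$ vanishes, say $t_1$. By (4.2) and the Cauchy-Schwarz inequality in the plane of $a_1$ and $a_2$,

$$
|a_1|\,|w|\le\langle a_1,w\rangle\le\langle a_1,a\rangle\le|a_1|\,|a| .
$$

Again $|w|\le|a|$. ■

Together with Lemma 2(c), this gives the following.

**COROLLARY 3.** *Suppose that neither $Q_1$ nor $Q_2$ is positive definite. For arbitrary convex sets $\mathcal C_1$ and $\mathcal C_2$, at most four Kuhn-Tucker points of $f$ on $\mathcal C_1\times\mathcal C_2$ lie in $\mathcal D^\circ$.*

The bound is attained by $-\frac12(x^2+y^2)$ on $[-1,1]\times[-1,1]$.

## 5. EXAMPLES

We illustrate the two extreme cases of Theorem 4.

*(a) Neither Block Convex*

Let $Q_1=Q_2=\operatorname{diag}(1,-1)$ and $Q_3=\operatorname{diag}(2,-3)$. Then $\nu(Q)=2$ and $R_1=R_2=\operatorname{diag}(-\frac13,\frac18)$. For $a_1$ proportional to $(\xi,1)$ and $a_2$ proportional to $(\eta,1)$, both nonzero, membership in $\mathcal G$ means

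$$
|\xi|<1,\qquad(2-3\xi\eta)^2<(1-\xi^2)(1-\eta^2). \tag{5.1}
$$

The set $\mathcal B$ is given by $\frac38<\xi^2<1$ and consists of four cones. So $\mathcal D^\circ$ has eight components.

The gradients $(18,20;3,4)$ and $(3,4;18,20)$ satisfy (5.1), and by Lemma 4 they lie in the same component. Their midpoint has $\xi=\eta=\frac78$, and it strictly violates the second inequality in (5.1). Thus (1.1) holds between two points even though the segment joining them leaves $\mathcal D$.

If instead $Q_3=\operatorname{diag}(3,-2)$, the inertias of $Q_1$, $Q_2$, and $Q$ are unchanged. However, $\nu(Q(\tau))=3$ for $\frac13<\tau<\frac12$, and so $\mathcal D^\circ$ is empty by Theorem 3.

*(b) Both Blocks Convex*

When $Q_1$ and $Q_2$ are positive definite and $\nu(Q)=1$, three pairs of convex cones inside $\mathcal D$ are exhibited in [6, Section 4]. The conclusion drawn there concerns product subsets, and it need not extend to the cones themselves. For

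$$
f(x,y)=\tfrac12(x^2+y^2)+2xy,
$$

one of these cones is the half plane $2x+y>0$. It contains $u=(1,-1)$ and $u'=(-2,5)$, which satisfy the premise of (1.1). Yet $f(u)=-1$ and $f(u')=-\frac{11}2$.

Theorem 1 identifies what remains true. Under the same assumptions on $Q$, we have $\mathcal H=\{a:R_1[a_1]<0,\ R_2[a_2]<0\}$. This set consists of four convex cones, and $f$ is pseudo-*P*-convex on the image of each under $R$.

Finally, Corollary 3 has no analogue when both blocks are convex. Identify $E_1$ and $E_2$ with $\mathbf C$, fix an integer $k\ge4$, and let

$$
f(x,y)=\tfrac12\left(|x|^2+|y|^2\right)-\rho\operatorname{Re}(x\bar y),\qquad\rho=1/\cos(\pi/k).
$$

By continuity there is $\theta$ with $0<2\theta<\pi/k$ and $\arg(\rho e^{2i\theta}-1)=\pi/k$. Put $x=e^{-i\theta}$ and $y=e^{i\theta}$. Let $\mathcal C_1$ and $\mathcal C_2$ be the regular $k$-gons centered at $0$ that have $x$ and $y$, respectively, as vertices.

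The vectors $-\nabla_xf$ and $-\nabla_yf$ make the angle $\pi/k$ with $x$ and $y$, respectively. They therefore lie in the normal cones at these vertices, and $(x,y)$ is a Kuhn-Tucker point. The angle between the two partial gradients is $\varphi=2\pi/k-2\theta$, which lies in $(\pi/k,\pi/2)$. Hence $0<\rho\cos\varphi<1$, which says that $(x,y)\in\mathcal D^\circ$.

The form is unchanged by simultaneous rotation of $x$ and $y$. So the whole circle of points $(e^{is}x,e^{is}y)$ lies in $\mathcal D^\circ$, and a single component of $\mathcal D^\circ$ contains $k$ distinct Kuhn-Tucker points.
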